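\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The edge of skew Young diagrams with free boundaries:\\ a limit line ensemble and three temperature regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betea, Bouttier, Nejjar and Vuleti\'c found the limit law of the first part under free-boundary Plancherel and geometric measures on skew Young diagrams, in a crossover regime with inverse temperature $\eta$ and boundary parameters $\alpha_1,\alpha_2>0$. We prove that in this regime the top rows, followed along the underlying random tableaux, converge uniformly to a line ensemble on an interval. Their two families of laws are marginals of its top curve. The result holds for all real $\alpha_1+\alpha_2>-\eta$, which is the open range in which the measures exist. Throughout, the geometric parameter need only stay away from $1$. At higher temperature, for a diverging specialization and boundary parameters on the thermal scale, the first part has a Bessel-$K$ limit law generalizing the Gumbel law. There, in the absence of boundary weights, the last passage time on a tie is asymptotically Gaussian. At lower temperature, for boundary weights at most $1$, we obtain the Tracy--Widom and Baik--Rains laws.
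\end{abstract}

\section{Introduction and main results}

\textbf{Background.\ } The first part of a random partition has Tracy--Widom GUE fluctuations under the poissonized Plancherel measure \cite{bdj} and under its geometric analogue \cite{joh}. The symmetrized measures give the GOE and GSE laws and a family joining them \cite{br}. Betea, Bouttier, Nejjar and Vuleti\'c \cite{src} extended these measures to skew diagrams with two free boundaries. In a crossover regime they found new limit laws $F^1,F^2$ for the first part, and sketched a proof by Fredholm pfaffians. They take positive boundary parameters and, in the geometric case, let $q\to0$ at a specific rate. They also announce an extension to several parts of one partition, and classical limits at fixed temperature.

Since then, Imamura, Mucciconi and Sasamoto \cite{ims} and He \cite{he} have used free boundary Schur measures to obtain one-point formulas and the Baik--Rains transition for half-space models, including the KPZ equation; see also \cite{hw}. Line ensemble limits are known with one free boundary \cite{dy} and with periodic boundary conditions \cite{dsyz}. In the latter case tightness comes from the determinantal structure. For the periodic measure, the regimes on either side of the crossover were treated in \cite{bb}.

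In this note we obtain the line ensemble limit with two free boundaries, as well as limit laws on either side of the crossover. We use no pfaffians. The main new tool is an exact identity for removing the top curves (Lemma~\ref{lem:peel}), which gives both tightness and the high temperature results. The other tool is a contour integral formula for exponential observables. Formulas of this type are known for periodic processes \cite{kos,arv} and for two free boundaries \cite{ls}, and have been used there for global fluctuations. Identifying an edge limit through such observables goes back to Okounkov \cite{oko1}.

\medskip
\textbf{Outline.\ } The results are stated below. Section~\ref{sec:walk} rewrites the measures in terms of random walks, Section~\ref{sec:limit} describes the limit ensemble, and Section~\ref{sec:proofs} contains the proofs.

\medskip
\textbf{Main results.\ } Let $\rho$ be one of two specializations, given by its power sums $p_k$. In the \emph{Plancherel} case $p_1=\epsilon$ and $p_k=0$ for $k\ge2$. Then $s_{\lambda/\mu}(\rho)$ is $\epsilon^{|\lambda/\mu|}/|\lambda/\mu|!$ times the number of standard tableaux of shape $\lambda/\mu$. In the \emph{geometric} case $p_k=nq^k$. Then $s_{\lambda/\mu}(\rho)$ is $q^{|\lambda/\mu|}$ times the number of semi-standard tableaux with entries at most $n$. We fix $q_0\in(0,1)$ and always assume $q\le q_0$.

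Write $oc$ and $or$ for the numbers of odd columns and odd rows of a partition. The measures are
\begin{equation}\label{eq:meas}
\PP(\mu,\lambda,\nu)=\frac1Z\,\Delta_1(\mu)\,u^{|\mu|}s_{\lambda/\mu}(\rho^+)\,s_{\lambda/\nu}(\rho^-)\,v^{|\nu|}\Delta_2(\nu),
\qquad \Delta_j=a_j^{oc}\,b_j^{or}.
\end{equation}
Here $0\le u<1$, $a_j\ge0$, $0\le b_j\le1$, and for each $j$ either $a_j=1$ or $b_j=1$. This covers all boundary labels of \cite{src}. There are two geometries:
\[
\text{\emph{upwards}: } (\rho^+,\rho^-,v)=(\rho,0,1),\ t_*=1;
\qquad
\text{\emph{up-down}: } (\rho^+,\rho^-,v)=(\rho,\rho,u),\ t_*=\tfrac12 .
\]
In the geometric case we assume $qa_j<1$, as is eventually true in each of our limits. Then $Z<\infty$ if and only if $a_1a_2uv<1$; see the proof of Proposition~\ref{prop:mom}. Set
\begin{equation}\label{eq:scales}
\begin{gathered}
T=-\log(uv),\qquad m_k=\frac{p_k}{1-u^{2k}},\qquad M=\sum_{k\ge1}m_k,\qquad N=\Big(\sum_{k\ge1}k^2m_k\Big)^{1/3},\\
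B=\frac{(1+b_1)(1+b_2)}4,\qquad \Lambda=2M+\frac1T\log\frac BT .
\end{gathered}
\end{equation}
The temperature is $1/T$, and the three regimes are $TN\to0$, $TN\to\eta\in(0,\infty)$ and $TN\to\infty$. Limits are taken along arbitrary sequences of parameters in a fixed geometry.

The tableaux counted by \eqref{eq:meas} define a right-continuous path of partitions $\lambda(t)$, $0\le t\le1$, with $\lambda(0)=\mu$, $\lambda(t_*)=\lambda$ and $\lambda(1)=\nu$. Choose tableaux of shapes $\lambda/\mu$ and $\lambda/\nu$ uniformly and independently. In the geometric case, add the boxes labelled $k$ of the first at time $kt_*/n$, and remove the boxes labelled $n+1-k$ of the second at time $\frac12+\frac k{2n}$. In the Plancherel case, add the boxes of the first in increasing order at sorted independent uniform times in $[0,t_*]$, and remove those of the second in decreasing order likewise in $[t_*,1]$.

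The \emph{free walk} $W$ starts from $0$, goes up on $[0,t_*]$ and goes down on $(t_*,1]$. In the geometric case it makes independent $Geom(q)$ jumps at the times above, where $Geom(q)$ takes the value $k\ge0$ with probability $(1-q)q^k$. In the Plancherel case it makes unit jumps at rate $\epsilon/t_*$. Put
\[
S^2=\operatorname{Var}W(1)=t_*^{-1}\sum_k kp_k .
\]

\begin{thm}[Crossover]\label{thm:cross}
Let $N\to\infty$, $TN\to\eta\in(0,\infty)$ and $-N\log a_j\to\alpha_j\in\R$, with $\alpha_1+\alpha_2>-\eta$. The $b_j\in[0,1]$ may vary arbitrarily. Then any finite number of the curves
\[
X_i(t)=\frac{\lambda_i(t)-\Lambda+\E[W(t_*)-W(t)]}{N}+\eta^2(t-t_*)^2,\qquad i\ge1,
\]
converge jointly in law, uniformly on $[0,1]$, to the continuous curves $\A_1>\A_2>\cdots$ of Section~\ref{sec:limit}. The limit depends only on $(\eta,\alpha_1,\alpha_2)$. The minimal gaps $\min_t(\A_i(t)-\A_{i+1}(t))$ are independent exponential variables of rates $i\eta+(\alpha_1+\alpha_2)\one_{i\text{ odd}}$.
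\end{thm}

Theorems 1.1 and 1.2 of \cite{src} concern the single variable $X_1(t_*)$, with $\alpha_j\ge0$, $b_j\to1$ and, in the geometric case, $q=1-u^2$. Comparing the statements shows that their $F^{1;\alpha_1,\alpha_2;\eta}$ is the law of $\A_1(1)$ and their $F^{2;\alpha_1,\alpha_2;\eta/2}$ is the law of $\A_1(\frac12)$. The range of the $\alpha_j$ is sharp up to the borderline case, since the measures do not exist when $\alpha_1+\alpha_2<-\eta$.

\begin{thm}[High temperature]\label{thm:high}
Let $S\to\infty$ and $TN\to0$. Let $a_j=(uv)^{\theta_j}$ with fixed real $\theta_j$ such that $\gamma:=(1+\theta_1+\theta_2)/2>0$, and let the $b_j\in[0,1]$ vary arbitrarily. Then
\[
\PP\big(T(\lambda_1-\Lambda)\le x\big)\longrightarrow\frac{2^{1-\gamma}}{\Gamma(\gamma)}\,e^{-\gamma x}K_\gamma(e^{-x}),
\]
where $K_\gamma$ is the modified Bessel function. The gaps $T(\lambda_i-\lambda_{i+1})$ converge jointly to independent exponential variables of rates $i+(\theta_1+\theta_2)\one_{i\text{ odd}}$.
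\end{thm}

For $\gamma=\frac12$ this is the Gumbel law. These fluctuations hide smaller ones. If $b_1=b_2=1$, Lemma~\ref{lem:dec} gives $\lambda_1=L+\kappa_1$, where the partition $\kappa$ has weight $(uv)^{|\kappa|}(a_1a_2)^{oc(\kappa)}$ and $L\ge0$ is independent of $\kappa$. By division of generating functions, this determines the law of $L$. For $a_j=b_j=1$ it is therefore the law of the last passage time on a tie \cite[Section 2]{src}.

\begin{thm}[Passage time on a tie]\label{thm:clt}
Under the assumptions of Theorem~\ref{thm:high}, with $b_1=b_2=1$, the variable $(L-2M)/\sqrt V$ converges in law to a standard Gaussian, where $V=2S/(\sqrt\pi\,T)$.
\end{thm}

In the Plancherel case $\sqrt V\sim(8M/\pi T)^{1/4}$. The exponent $1/4$ is that of the KPZ equation at short times \cite{acq}.

For the last regime put $\beta_{j,k}=a_j^k-\one_{k\text{ even}}+(-1)^k(1-b_j^k)$ and
\begin{equation}\label{eq:lowcentre}
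\Lambda'=2M+\sum_{k\ge1}\frac{1}{1-u^{2k}}\times
\begin{cases}2u^k\beta_{1,k}+2u^{2k}\beta_{2,k}&\text{(upwards)},\\ u^k(\beta_{1,k}+\beta_{2,k})&\text{(up-down)}.\end{cases}
\end{equation}
We use two known limits of $(\lambda_1-2\epsilon)/\epsilon^{1/3}$ as $\epsilon\to\infty$, in the Plancherel case with $u=0$ and $b_j=1$. For the up-down measure the limit is $F_{\rm GUE}$ \cite{bdj}. For the upwards measure with $a_2=1-\alpha\epsilon^{-1/3}$ (and $a_2=0$ if $\alpha=\infty$), it is the Baik--Rains law, which we denote by $F_{\rm BR}(\cdot\,;\alpha)$. This is the GOE law for $\alpha=0$ and the GSE law for $\alpha=\infty$ \cite{br}. All these distribution functions are continuous.

\begin{thm}[Low temperature]\label{thm:low}
Let $N\to\infty$ and $TN\to\infty$, with $a_j,b_j\in[0,1]$ varying arbitrarily. Under the up-down measure, $(\lambda_1-\Lambda')/N$ converges in law to $F_{\rm GUE}$. Under the upwards measure it converges to $F_{\rm BR}(\cdot\,;\alpha)$, provided $-N\log a_2\to\alpha\in[0,\infty]$.
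\end{thm}

\section{A random walk interpretation}\label{sec:walk}

In this section $u,a_1,a_2>0$ and $Z<\infty$. For step functions $x,y$ on $[0,1]$, with the convention $x(0-)=x(0)$, let
\[
D(x,y)=\sup_t\big[\max(y(t-),y(t))-\min(x(t-),x(t))\big].
\]
The rows of $\lambda(\cdot)$ satisfy $D(\lambda_i,\lambda_{i+1})\le0$. In the geometric case this is exactly the interlacing condition. In the Plancherel case it is the ordering of the rows, since simultaneous jumps have probability zero.

Let $Z_0=1/\PP(W\equiv0)$, so that $\log Z_0=t_*^{-1}\sum_kp_k/k$. Define two measures $\mathsf w_\pm$ on paths $x$ as follows. Give $x(0)$ the counting measure on $\Z$, give $x-x(0)$ the law of $W$, and multiply by
\[
Z_0\,(ua_1^{\pm1})^{x(0)}\,(va_2^{\pm1})^{x(1)}\,b_1^{x(0)\bmod2}\,b_2^{x(1)\bmod2}.
\]
The zero path has mass $1$. Write $\mathsf w_i=\mathsf w_+$ for odd $i$ and $\mathsf w_i=\mathsf w_-$ for even $i$. Since $oc(\mu)=\mu_1-\mu_2+\mu_3-\cdots$, the rows have the joint law
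\begin{equation}\label{eq:rows}
Z^{-1}\prod_{i\ge1}\mathsf w_i(\dx\lambda_i)\,\one\{D(\lambda_i,\lambda_{i+1})\le0\}
\end{equation}
on sequences of paths that are eventually zero.

Let $\delta=1$ if $b_1=b_2=1$, and $\delta=2$ otherwise. A \emph{shape} is a path $\xi$ with $\xi(0)\in\{0,\dots,\delta-1\}$. Each row is uniquely of the form $\lambda_i(t)=\xi_i(t)+h_i$, with $\xi_i$ a shape and $h_i\in\delta\Z$. For two shapes, let $d(\xi,\xi')$ be the least multiple of $\delta$ that is at least $D(\xi,\xi')$. It is nonnegative because $D(\xi,\xi')\ge\xi'(0)-\xi(0)>-\delta$. Put
\[
d_i=d(\xi_i,\xi_{i+1}),\qquad Y_i=\sum_{j\ge i}d_j,\qquad r_i=iT-\one_{i\text{ odd}}\log(a_1a_2)>0 .
\]

\begin{lem}\label{lem:dec}
We have $\lambda_i(t)=\xi_i(t)+Y_i+\kappa_i$, where $\kappa_i=\sum_{j\ge i}g_j$ and the variables $g_j/\delta\sim Geom(e^{-\delta r_j})$ are independent of each other and of the shapes. The law of the shapes is proportional to $\prod_i\mathsf w_i(\dx\xi_i)\,e^{-r_id_i}$.
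\end{lem}

\begin{proof}
The constraint in \eqref{eq:rows} says that $g_i:=h_i-h_{i+1}-d_i\ge0$. Translating row $i$ by $h_i$ multiplies its weight by $(uv)^{h_i}(a_1a_2)^{\pm h_i}$. By summation by parts, the product of these factors is $\prod_ie^{-r_i(h_i-h_{i+1})}=\prod_ie^{-r_id_i}e^{-r_ig_i}$.
\end{proof}

An independent summand like $\kappa_1$ also appears in \cite[Section 2]{src} and \cite{ims}, where it comes from RSK-type bijections.

Let $z_\pm$ be the $\mathsf w_\pm$-mass of the set of shapes, let $P_\pm$ be the normalized restriction of $\mathsf w_\pm$ to that set, and let $\bar Y=(2T)^{-1}\log(z_+z_-)$. Let $\xi^\circ_1,\xi^\circ_2,\dots$ be independent shapes with laws $P_+,P_-,P_+,\dots$, independent of $(\xi_i)$. Put $d^\circ_i=d(\xi^\circ_i,\xi^\circ_{i+1})$. The next lemma says that, after an exponential tilt, the shapes below the top $K$ form an independent copy of the whole system.

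\begin{lem}\label{lem:peel}
For even $K$ and measurable $F\ge0$,
\begin{equation}\label{eq:peel}
\E\big[e^{KT(Y_K-\bar Y)}F(\xi_1,\dots,\xi_K;\xi_{K+1},\xi_{K+2},\dots)\big]
=\E\big[e^{-\sum_{i<K}r_id^\circ_i}F(\xi^\circ_1,\dots,\xi^\circ_K;\xi_1,\xi_2,\dots)\big].
\end{equation}
In particular,
\begin{equation}\label{eq:expmom}
\E\,e^{KT(Y_1-\bar Y)}=\E\exp\sum_{i<K}(KT-r_i)\,d^\circ_i .
\end{equation}
\end{lem}

\begin{proof}
As $K$ is even, $r_K=KT$, $r_{K+i}=KT+r_i$ and $\mathsf w_{K+i}=\mathsf w_i$. Hence
\[
\sum_{i\ge1}r_id_i=\sum_{i<K}r_id_i+KTY_K+\sum_{i\ge1}r_id_{K+i}.
\]
The factor $e^{KTY_K}$ cancels the middle term. What remains of the weight of $(\xi_{K+i})_{i\ge1}$ is the original weight of $(\xi_i)_{i\ge1}$, so it absorbs the normalizing constant. The first $K$ shapes have total mass $(z_+z_-)^{K/2}=e^{KT\bar Y}$. This proves \eqref{eq:peel}. Taking $F=\exp(KT\sum_{i<K}d_i)$ gives \eqref{eq:expmom}.
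\end{proof}

\section{Definition of the limit ensemble}\label{sec:limit}

Fix $\eta>0$ and real $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2>-\eta$. Define
\begin{gather*}
\mathcal R_s(w)=\frac{\Gamma\big(\frac{w-s/2}{2\eta}\big)}{\Gamma\big(\frac{w+s/2}{2\eta}\big)},\qquad
\mathcal C_{s,s'}(w)=\frac{\cos\frac{\pi(s-s')}{2\eta}-\cos\frac{\pi w}\eta}{\cos\frac{\pi(s+s')}{2\eta}-\cos\frac{\pi w}\eta},\\
\mathcal G_s(w)=\frac{\pi\,2^{-s/\eta}}{2\eta\sin\frac{\pi s}{2\eta}}\cdot
\frac{\mathcal R_s(w+\alpha_1)\,\mathcal R_s(\eta+w+\alpha_2)\,\mathcal R_s(\eta-w+\alpha_2)\,\mathcal R_s(2\eta-w+\alpha_1)}
{\mathcal R_s(2w+\frac s2)\,\mathcal R_s(2\eta-2w+\frac s2)} .
\end{gather*}
Say that vertical contours $\Re w_j=\omega_j$, $1\le j\le\ell$, are \emph{placed in} an open interval $I$ if the intervals $[\omega_j-s_j/2,\omega_j+s_j/2]$ are disjoint, lie in $I$, and come in increasing order.

The ensemble $(\A_i)_{i\ge1}$ is the ordered sequence of random continuous functions on $[0,1]$, unique in law, with the following property. For all $t_1\le\dots\le t_\ell$ and all $s_j>0$ with small enough sum,
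\begin{multline}\label{eq:limit}
\E\prod_{j=1}^\ell\sum_{i\ge1}e^{s_j\A_i(t_j)}
=\int\prod_{j=1}^\ell\frac{\dx w_j}{2\pi\im}\,e^{s_j(w_j-\eta t_j)^2+s_j^3/12}\,\mathcal G_{s_j}(w_j)\\
\times\prod_{i<j}\mathcal C_{s_i,s_j}(w_j-w_i)\,\mathcal C_{s_i,s_j}(w_i+w_j).
\end{multline}
If $\alpha_1,\alpha_2>-\eta$, the contours are upward vertical lines placed in the nonempty interval
\[
I=\big(\max(0,-\alpha_1),\ \min(\eta,\eta+\alpha_2)\big).
\]
If some $\alpha_j\le-\eta$, the other parameter is positive, and the right side is defined by analytic continuation in $\alpha_j$ along the real axis. The existence of this continuation, and the existence and uniqueness of $(\A_i)$, are proved together with Theorem~\ref{thm:cross}.

\section{Proofs}\label{sec:proofs}

Positive constants $c,C$ may change from line to line but do not change along the sequence of parameters. Estimates hold far enough along that sequence. We write $(x;Q)_\infty=\prod_{l\ge0}(1-xQ^l)$. The convergence of the $Q$-Gamma function gives
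\begin{equation}\label{eq:qgamma}
(1-Q)^{x-y}\,\frac{(Q^x;Q)_\infty}{(Q^y;Q)_\infty}\longrightarrow\frac{\Gamma(y)}{\Gamma(x)}\qquad(Q\uparrow1),
\end{equation}
locally uniformly for complex $x$ and $y\notin\Z_{\le0}$.

\medskip
\textbf{Estimates for the walks.\ } We first work under the assumptions of Theorem~\ref{thm:cross} or of Theorem~\ref{thm:high}. In both cases $T\to0$. Since $p_k\le q_0^{k-1}p_1$, every sum $\sum_kk^jp_k$ is of order $S^2$. From $u=e^{-t_*T}$ and $2/(1-e^{-2x})=x^{-1}+1+O(x)$ we get
\begin{equation}\label{eq:MN}
2M=T^{-1}\log Z_0+\E W(t_*)+O(TS^2),\qquad 2TN^3\sim S^2 .
\end{equation}
So in both cases $S\to\infty$, $TS=O(1)$, $\log a_j=O(T)$, and $r_1/(2T)$ has a positive limit $\gamma$. At high temperature $TS\to0$.

Put $\|\xi\|=\sup_t|\xi(t)-\E W(t)|$. For $|\phi|\le c$,
\begin{equation}\label{eq:cum}
\log\E e^{\phi W(t)}=\phi\,\E W(t)+O(\phi^2S^2),
\end{equation}
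and likewise for increments of $W$. By Doob's inequality, $\E e^{A\|W\|/S}=O(1)$ for each fixed $A$. By the invariance principle, $(W-\E W)/S$ converges to standard Brownian motion; in the geometric case the Lyapunov ratio is $O(nq/S^3)=O(1/S)$. The jumps of $\E W$ are bounded, so
\begin{equation}\label{eq:dbound}
0\le d(\xi,\xi')\le\|\xi\|+\|\xi'\|+C .
\end{equation}
Let $P_0$ be the law of $W$ plus an independent uniform element of $\{0,\dots,\delta-1\}$.

\begin{lem}\label{lem:est}
\begin{enumerate}
\item[(i)] $T(\bar Y+\E W(t_*)-2M)=\log(\delta B)+O(T^2S^2)+o(1)$, and the $o(1)$ is absent if $\delta=1$.
\item[(ii)] The laws $P_\pm$, and the law of $\xi_i$ for each fixed $i$, have densities at most $Ce^{CT\|\xi\|}$ with respect to $P_0$. Under each of these laws, $\|\xi\|/S$ has bounded exponential moments, and $(\xi-\E W)/S$ is tight with continuous limits.
\item[(iii)] $T\kappa_1+\log(\delta T)$ converges in law to $-\log(2\sqrt{G_1G_\gamma})$, where $G_1,G_\gamma$ are independent Gamma variables with shape parameters $1,\gamma$.
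\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\phi_\pm=\log(va_2^{\pm1})=O(T)$. If $\delta=1$, then $z_\pm=Z_0\E e^{\phi_\pm W(1)}$. If $\delta=2$, use $b^{k\bmod2}=\frac{1+b}2+(-1)^k\frac{1-b}2$ together with
\[
0<\E(-e^{\phi})^{W(1)}\big/\E e^{\phi W(1)}\le\exp(-2p_1e^{\phi})\to0 .
\]
This gives $z_\pm=Z_0\E e^{\phi_\pm W(1)}\cdot\delta B(1+o(1))$. In both geometries $(\phi_++\phi_-)\E W(1)=2\log v\cdot\E W(1)=0$. Now apply \eqref{eq:cum} and \eqref{eq:MN}.

(ii) The formula for $z_\pm$ and Jensen's inequality give the bound for $P_\pm$. Given all other shapes, $\xi_i$ has density proportional to $e^{-U}$ with respect to $P_\pm$, where
\[
U(\xi)=r_{i-1}d(\xi_{i-1},\xi)+r_id(\xi,\xi_{i+1})
\]
and the first term is absent for $i=1$. The function $D$ is $1$-Lipschitz in each argument for the uniform norm. Hence $|U(\xi)-U(\xi')|\le CT(\|\xi\|+\|\xi'\|+2)$, whatever the other shapes are. The conditional density is thus at most
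\[
e^{CT(\|\xi\|+2)}\Big/\int e^{-CT\|\xi'\|}P_\pm(\dx\xi')\le Ce^{CT\|\xi\|}.
\]
As $TS=O(1)$, all these densities are bounded in $L^2(P_0)$. The remaining claims follow by Cauchy--Schwarz.

(iii) Let $Q=e^{-2\delta T}$ and $\gamma'=r_1/(2T)$. For $z$ near $0$, Lemma~\ref{lem:dec} and \eqref{eq:qgamma} give
\[
\E e^{zT\kappa_1}=\frac{(Q;Q)_\infty(Q^{\gamma'};Q)_\infty}{(Q^{1-z/2};Q)_\infty(Q^{\gamma'-z/2};Q)_\infty}
\sim(2\delta T)^{-z}\,\frac{\Gamma(1-\frac z2)\Gamma(\gamma-\frac z2)}{\Gamma(\gamma)} .
\]
The last fraction is $\E(G_1G_\gamma)^{-z/2}$.
\end{proof}

\textbf{High temperature.\ } Both theorems follow from \eqref{eq:expmom}, the first with $K$ fixed and the second with $K$ growing.

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By \eqref{eq:dbound}, Lemma~\ref{lem:est}(ii) and $TS\to0$, the right side of \eqref{eq:expmom} tends to $1$ for $K=2$ and $K=4$. So $e^{2T(Y_1-\bar Y)}\to1$ in $L^2$. Also $\xi_1(t_*)=\E W(t_*)+O_\PP(S)$. Lemmas~\ref{lem:dec} and \ref{lem:est}(i) now give
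\[
T(\lambda_1-\Lambda)=T\kappa_1+\log(\delta T)+o_\PP(1).
\]
By Lemma~\ref{lem:est}(iii), the limiting distribution function at $x$ is, with $y=e^{-2x}/4$,
\[
\PP(G_1G_\gamma\ge y)=\E e^{-y/G_\gamma}=2y^{\gamma/2}K_\gamma(2\sqrt y)/\Gamma(\gamma).
\]
Finally, $\lambda_i-\lambda_{i+1}=g_i+O_\PP(S)$, which gives the statement on gaps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Here $\delta=1$. The density of $P_\pm$ with respect to $P_0$ is $e^{\phi_\pm W(1)}/\E e^{\phi_\pm W(1)}$, which tends to $1$ in $L^2$. So $d_i^\circ/S$ converges in law to the maximum over $[0,1]$ of the difference of two independent standard Brownian motions. By uniform integrability, $\E d^\circ_i\sim2S/\sqrt\pi$. This is uniform in $i$, since only the parity of $i$ matters.

Fix $s>0$ and let $K$ be an even integer nearest to $s/(T\sqrt V)$. Then $K$ is of order $(TS)^{-1/2}$, so $K\to\infty$ and $KTS\to0$. The sum in the exponent of \eqref{eq:expmom} has mean
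\[
\tfrac12K^2T\cdot\frac{2S}{\sqrt\pi}\,(1+o(1))=\tfrac12(KT)^2V(1+o(1))\longrightarrow\tfrac12s^2 .
\]
Let $U$ be this sum minus its mean. Its terms with even $i$ are independent, and so are those with odd $i$. Each term is $O(KTS)$ times a centered variable with bounded exponential moments. By Jensen and Cauchy--Schwarz,
\[
0\le\log\E e^U\le CK(KTS)^2=O(\sqrt{TS})\to0 .
\]
Thus $Y=(Y_1-\bar Y)/\sqrt V$ satisfies $\log\E e^{s'Y}\to s^2/2$ along some $s'\to s$. This holds for every $s>0$, so convexity gives $\E e^{sY}\to e^{s^2/2}$ for every $s>0$.

The law of $Y$ tilted by $e^Y$ therefore converges to the Gaussian law of mean $1$ and variance $1$. Removing the tilt, the law of $Y$ converges vaguely to the standard Gaussian, and hence weakly. Finally, Lemma~\ref{lem:est} gives
\[
L-2M=Y_1+\xi_1(t_*)-2M=Y_1-\bar Y+O_\PP(S),
\]
and $S=o(\sqrt V)$.
\end{proof}

\textbf{Tightness in the crossover regime.\ } Now $S$, $N$ and $1/T$ have the same order.

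\begin{prop}\label{prop:tight}
Under the assumptions of Theorem~\ref{thm:cross}, each $X_i$ is tight with continuous limits. For all $t$ and $x$ there is a constant $C$ such that
\begin{equation}\label{eq:tail}
\limsup\PP(X_K(t)\ge x)\le C^K/K!\qquad\text{for all even }K.
\end{equation}
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:dec} and \ref{lem:est} and by \eqref{eq:dbound}, the first claim reduces to tightness of $T(Y_1-\bar Y)$. Formula \eqref{eq:expmom} gives $\E e^{2T(Y_1-\bar Y)}\le C$, which controls the upper tail. For the lower tail, take $K=2$ and $F=e^{-2T(Y_2-\bar Y)}$ in \eqref{eq:peel}:
\[
1=\E\,e^{-r_1d^\circ_1-2Td(\xi^\circ_2,\xi_1)-2T(Y_1-\bar Y)}\ge c\,\E\,e^{-2T(Y_1-\bar Y+\|\xi_1\|)} .
\]
Here we used \eqref{eq:dbound} and the independence of $(\xi^\circ_i)$ and $(\xi_i)$. Since $T\|\xi_1\|$ is tight, the first claim follows.

For \eqref{eq:tail}, note that the rows below row $K$ have total weight at most $Z$ in \eqref{eq:rows}. So for an integer $h$, the probability of $\lambda_K(t)\ge h$ is at most the $\mathsf w_1\otimes\dots\otimes\mathsf w_K$-mass of the set $\{x_1(t)\ge\dots\ge x_K(t)\ge h\}$. As $b_j\le1$,
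\[
\mathsf w_\pm\{x(t)=k\}\le A_\pm\big(uv(a_1a_2)^{\pm1}\big)^k,\qquad
A_\pm=Z_0\,\E\big[(ua_1^{\pm1})^{-W(t)}(va_2^{\pm1})^{W(1)-W(t)}\big].
\]
Summing geometric series gives
\[
\PP(\lambda_K(t)\ge h)\le\big(\sqrt{A_+A_-}\,e^{-Th}\big)^K\prod_{i\le K}(1-e^{-r_i})^{-1}.
\]
By \eqref{eq:cum}, $\log\sqrt{A_+A_-}=\log Z_0+T\,\E W(t)+O(1)$. By \eqref{eq:MN}, the level $h$ corresponding to $X_K(t)\ge x$ satisfies $Th=\log Z_0+T\,\E W(t)-\log T+O(1)$. So the first factor is at most $(CT)^K$. Since $r_i\ge ciT$ and $T\to0$, we obtain \eqref{eq:tail}.
\end{proof}

\textbf{A moment formula.\ } For $s>0$ let $O_s(\lambda)=\sum_{i\ge1}e^{s(\lambda_i-i+1/2)}$ and $\varsigma_k=2\sinh(ks/2)$. Define
\[
R_s(w)=\frac{(e^{-w-s/2};e^{-2T})_\infty}{(e^{-w+s/2};e^{-2T})_\infty},\qquad
R_{s,s'}(w)=\frac{R_s(w-s'/2)}{R_s(w+s'/2)},\qquad
\Psi(w)=\sum_{k\ge1}\frac{e^{-kw}}{1-e^{-2kT}} .
\]
We use three elementary facts:
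\begin{gather}
\log R_s(w)=\sum_{k\ge1}\frac{\varsigma_ke^{-kw}}{k(1-e^{-2kT})}=\int_{-s/2}^{s/2}\Psi(w+x)\,\dx x\qquad(\Re w>s/2),\label{eq:logR}\\
|\Psi'(w)|\le x^{-2}+(2Tx)^{-1}\qquad(\Re w\ge x>0),\label{eq:psi}\\
R_s(w)=\frac{1-e^{-w-s/2}}{1-e^{-w+s/2}}\,R_s(w+2T).\label{eq:shift}
\end{gather}
The bound \eqref{eq:psi} follows from $k/(1-e^{-2kT})\le k+1/(2T)$.

Let $\sigma=-\log u$ and $\tau=-\log v$, so that $T=\sigma+\tau$. We allow $u,a_j,b_j$ to vanish, with the convention $e^{-\infty}=0$. Put
\begin{gather*}
J_j(w)=R_s(w-\log a_j)\,\frac{R_s(w+\im\pi)}{R_s(w+\im\pi-\log b_j)},\\
E_s(\zeta)=\frac{R_{s,s}(2T)}{2\sinh(s/2)}\cdot
\frac{J_1(\sigma+\zeta)\,J_2(T+\sigma+\zeta)\,J_2(\tau-\zeta)\,J_1(T+\tau-\zeta)}{R_s(2\sigma+2\zeta+\frac s2)\,R_s(2\tau-2\zeta+\frac s2)} .
\end{gather*}
Let $f^+(t)$ be the fraction of $\rho^+$ still to be used after time $t$, and let $f^-(t)$ be the fraction of $\rho^-$ used by time $t$. Thus $f^-=0$ for $t\le t_*$ and $f^+=0$ for $t\ge t_*$. Put
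\[
\Phi_t(\zeta)=\sum_{k\ge1}\frac1k\Big[(m_k-f^-(t)p_k)e^{k\zeta}-(m_k-f^+(t)p_k)e^{-k\zeta}\Big].
\]

\begin{prop}\label{prop:mom}
Let $a_1a_2uv<1$, $t_1\le\dots\le t_\ell$ and $s_j>0$. Take upward vertical segments $|\Im\zeta_j|\le\pi$ placed in
\[
\big(-\sigma+\max(0,\log a_1,\log a_2-T),\ \tau-\max(0,\log a_2,\log a_1-T)\big)\cap(\log q_0,-\log q_0).
\]
Then, with $R_{ij}=R_{s_i,s_j}$,
\begin{multline}\label{eq:mom}
\E\prod_{j=1}^\ell O_{s_j}(\lambda(t_j))=\int\prod_j\frac{\dx\zeta_j}{2\pi\im}\,e^{\Phi_{t_j}(\zeta_j+s_j/2)-\Phi_{t_j}(\zeta_j-s_j/2)}E_{s_j}(\zeta_j)\\
\times\prod_{i<j}R_{ij}(\zeta_j-\zeta_i)\,R_{ij}(2T+\zeta_i-\zeta_j)\,R_{ij}(2\sigma+\zeta_i+\zeta_j)\,R_{ij}(2\tau-\zeta_i-\zeta_j).
\end{multline}
\end{prop}

\begin{proof}
We use three known identities.

First, consider sequences of partitions with up and down steps weighted by skew Schur functions, and with free ends weighted by $u^{\rm size}$ and $v^{\rm size}$. Let $P_k^+$ and $P_k^-$ be the sums of $p_k$ over the up steps and the down steps, and let $Q=uv$. By \cite[Proposition 2.1]{bbnv}, the total weight is, as a formal power series,
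\begin{multline}\label{eq:Z}
\frac1{(Q;Q)_\infty}\exp\sum_{k\ge1}\frac1k\bigg[\sum_{\text{up before down}}p_k(\text{up})\,p_k(\text{down})
+\one_{k\text{ odd}}\frac{v^kP_k^++u^kP_k^-}{1-Q^k}\\
+\frac{\frac12(v^kP_k^+)^2+\frac12(u^kP_k^-)^2+Q^{2k}P_k^+P_k^-}{1-Q^{2k}}\bigg].
\end{multline}

Second, the Littlewood identities \cite[I.5, Examples 4, 7, 8]{mac} state that
\[
\sum_\mu\Delta_j(\mu)s_\mu(x)=\prod_i\frac{(1-x_i)(1+b_jx_i)}{(1-a_jx_i)(1+x_i)}\,\sum_\kappa s_\kappa(x).
\]
Equivalently, $\Delta_j(\mu)=\sum_\kappa s_{\mu/\kappa}(\pi_j)$, where $p_k(\pi_j)=\beta_{j,k}-\one_{k\text{ odd}}$. So the boundary weights amount to a first up step with power sums $u^kp_k(\pi_1)$ and a last down step with power sums $v^kp_k(\pi_2)$.

Third, let $\pi^\pm$ have power sums $\varsigma_ke^{\pm k\zeta}$. For any partitions $\lambda,\tilde\lambda$, the constant term in $e^\zeta$ of
\[
\sum_\kappa s_{\lambda/\kappa}(\pi^-)\,s_{\tilde\lambda/\kappa}(\pi^+)
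\]
equals $2\sinh(s/2)\,O_s(\lambda)\one_{\lambda=\tilde\lambda}$. This is the boson--fermion correspondence for $\psi(e^{\zeta+s/2})\psi^*(e^{\zeta-s/2})$ \cite[Appendix A]{oko2}. It is also the Schur case of the free field form of the Macdonald operator; see \cite{kos}.

So at each time $t_j$ we insert a down step with power sums $D_j=\varsigma_ke^{-k\zeta_j}$, followed by an up step with power sums $U_j=\varsigma_ke^{k\zeta_j}$, where $s=s_j$. The bracket in \eqref{eq:Z} increases by
\begin{align*}
&\sum_j\Big[U_j\,(m_k-f^-(t_j)p_k)+D_j\,(m_k-f^+(t_j)p_k)\Big]\\
+&\sum_j\frac{v^kU_j(\beta_{2,k}+Q^k\beta_{1,k})+u^kD_j(\beta_{1,k}+Q^k\beta_{2,k})}{1-Q^{2k}}\\
+&\sum_{i<j}U_iD_j+\sum_{i,j}\frac{\frac12v^{2k}U_iU_j+\frac12u^{2k}D_iD_j+Q^{2k}U_iD_j}{1-Q^{2k}} .
\end{align*}
Divide by $k$, sum over $k$ and use \eqref{eq:logR}. The first line gives the terms in $\Phi$. In the third line, the terms with $i\ne j$ give the four pair factors, and $Q^{2k}U_jD_j$ gives $R_{s,s}(2T)$. In the second line, the part $a^k+(-1)^k(1-b^k)$ of each $\beta$ gives the four factors $J$. There remain the part $-\one_{k\text{ even}}$ of each $\beta$ and the squares $U_j^2,D_j^2$. For each of $w=\sigma+\zeta_j$ and $w=\tau-\zeta_j$ they contribute
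\[
\sum_{k\ge1}\frac{(\varsigma_k^2-\varsigma_{2k})e^{-2kw}}{2k(1-Q^{2k})}=-\log R_s(2w+s/2),
\]
because $\varsigma_k^2-\varsigma_{2k}=-2e^{-ks/2}\varsigma_k$. This is \eqref{eq:mom} as a formal identity.

To justify it analytically, multiply $u$ and $v$ by a variable $x$, and $p_k$ by $x^k$. The coefficient of any monomial in $x$ and the $e^{\pm\zeta_j}$ is a finite sum, so the computation is valid for power series in $x$. By \eqref{eq:Z}, $Z$ is its value at $\rho=0$ times the exponential of a series. That series converges absolutely in a disc $|x|<1+c$, since $q\max(1,a_1,a_2)<1$ in the geometric case. The value at $\rho=0$ is $\sum_\lambda\Delta_1(\lambda)\Delta_2(\lambda)(x^2Q)^{|\lambda|}$, which converges in such a disc when $a_1a_2Q<1$. (If $a_1a_2Q\ge1$, the one-row partitions of even size already give $Z=\infty$.)

By the choice of contours, the three lines above also sum absolutely and uniformly in such a disc. Hence $Z$ times the right side of \eqref{eq:mom} is holomorphic there. Its Taylor series therefore converges at $x=1$, which proves \eqref{eq:mom}.
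\end{proof}

We pass from moments to laws by a standard argument. A \emph{test function} is a bounded continuous function $\varphi\ge0$ on $\R$ that vanishes near $-\infty$.

\begin{lem}\label{lem:pp}
Consider a sequence of families $(\Xi^t)_t$ of point processes on $\R$. Assume that:
\begin{enumerate}
\item[(a)] for all $t_1,\dots,t_\ell$, the expectation $\E\prod_j\int e^{s_jx}\,\Xi^{t_j}(\dx x)$ has a finite limit for $(s_j)$ in a nonempty open subset of $(0,\infty)^\ell$;
\item[(b)] for all $t$ and $x$ there is $C$ such that $\limsup\E\,\Xi^t([x,\infty))^\ell\le C^\ell\ell^{2\ell}$ for all $\ell$.
\end{enumerate}
Then for all test functions $\varphi_j$, the sum $\sum_j\Xi^{t_j}(\varphi_j)$ converges in law, with all its moments. The limit law is determined by the limits in (a).
\end{lem}

\begin{proof}
Multiply the moment measure $\E[\Xi^{t_1}\otimes\dots\otimes\Xi^{t_\ell}]$ by $e^{s\cdot x}$, for some $s$ in the open set. The Laplace transforms of these finite measures converge near $0$. So the measures converge weakly, to a measure determined by the limiting transform. The function $e^{-s\cdot x}\prod_j\varphi_j(x_j)$ is bounded and continuous, so all mixed moments of the $\Xi^{t_j}(\varphi_j)$ converge. By (b) and Minkowski's inequality, the limiting moments $\mathsf m_\ell$ of the sum satisfy $\sum_\ell\mathsf m_\ell^{-1/(2\ell)}=\infty$. This is Carleman's condition for laws on $[0,\infty)$.
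\end{proof}

\textbf{The crossover limit.\ } From now on we replace $(s_j,\zeta_j)$ by $(s_j/N,\zeta_j/N)$ in \eqref{eq:mom}, and write $y_j=\Im\zeta_j\in[-\pi N,\pi N]$.

The coefficients $m_k-f^\pm p_k$ are nonnegative, and for $k=1$ one of them equals $m_1$. Also $m_k\le q_0^{k-1}m_1$, so $m_1\ge cN^3$. Write
\[
\Theta(\zeta)=\Phi_t\Big(\frac{\zeta+s/2}N\Big)-\Phi_t\Big(\frac{\zeta-s/2}N\Big).
\]
Then $\Re\Theta(\omega+\im y)$ is a combination of the $\cos(ky/N)$ with nonnegative coefficients. Keeping only the loss from $k=1$, we get, for bounded real $\omega$ and fixed $s>0$,
\begin{equation}\label{eq:gauss}
\Re\Theta(\omega+\im y)\le\Theta(\omega)-cy^2\qquad(|y|\le\pi N).
\end{equation}
This bound holds in every temperature regime with $N\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Let $\Xi^t$ be the point process with points $X_i(t)-(i-\frac12)/N$. We first show that $\E\prod_j\int e^{s_jx}\Xi^{t_j}(\dx x)$ converges to the right side of \eqref{eq:limit}.

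\emph{Step 1: the case $\alpha_1,\alpha_2>-\eta$.} Put $w_j=N\sigma+\zeta_j$, and note that $N\sigma\to\eta t_*$. Fix contours for the $w_j$ placed in $I$. They are allowed in Proposition~\ref{prop:mom} for large $N$. We have
\[
\Phi_t'(0)=2M-\E[W(t_*)-W(t)],\qquad \Phi_t''(0)=(t_*-t+o(1))S^2,\qquad \Phi_t'''(0)=2N^3+O(S^2),
\]
and the fourth derivative is $O(N^3)$ near $0$. Since $S^2\sim2\eta N^2$, it follows that, locally uniformly,
\[
\Theta(\zeta)-\frac sN\Phi_t'(0)+s\eta^2(t-t_*)^2\longrightarrow s(w-\eta t)^2+\frac{s^3}{12}.
\]
By \eqref{eq:qgamma}, $(2T)^{s/(2TN)}R_{s/N}(w/N)\to\mathcal R_s(w)$ locally uniformly away from the poles. For the factors containing $b_j$, a Riemann sum gives
\[
2T\,\Psi\Big(\frac wN+\im\pi-\log b\Big)=-2T\sum_{l\ge0}\frac b{e^{w/N+2lT}+b}=-\log(1+b)+o(1),
\]
uniformly in $b\in[0,1]$. So these factors together contribute $B^{s/(TN)}(1+o(1))$. With the reflection formula for $\Gamma$, we obtain
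\[
N^{-1}e^{-s(\Lambda-2M)/N}E_{s/N}(\zeta/N)\longrightarrow\mathcal G_s(w).
\]
By the same formula, the product of the four pair factors tends to $\mathcal C_{s_i,s_j}(w_j-w_i)\,\mathcal C_{s_i,s_j}(w_i+w_j)$. The exponential factors we have removed are exactly the centering in $X_i(t)$.

By \eqref{eq:logR} and \eqref{eq:psi}, the logarithm of each factor $R$ has bounded derivative in the $y_j$ along the contours. With \eqref{eq:gauss}, the normalized integrand is at most $C\prod_je^{C|y_j|-cy_j^2}$. Dominated convergence gives the claim.

\emph{Step 2: the case $\alpha_1\le-\eta$.} Now $\alpha_2>0$, so $b_1=b_2=1$ for large $N$. (The case $\alpha_2\le-\eta$ is the same after exchanging $w$ and $\eta-w$.) Assume $\sum_js_j<\min(\eta,\eta+\alpha_1+\alpha_2)$, and fix abscissas $\omega_j$ of contours placed in $(0,\eta)$. Put $a_1=e^{-\alpha/N}$ with $\alpha$ complex, and let $F_N(\alpha)$ be the expectation under study. It is a ratio of two power series in $a_1$ with nonnegative coefficients.

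For large $N$, the function $F_N$ is holomorphic near any given compact subset of
\[
\Pi=\Big\{\Re\alpha>\sum_js_j-\eta-\alpha_2\Big\}.
\]
Indeed, the denominator $Z$ is $\prod_i(1-e^{-r_i})^{-1}$ times an exponential, so it does not vanish. For the numerator it suffices to check that $\E e^{\lambda_1\sum_js_j/N}<\infty$ at real points of $\Pi$, since $\lambda_1(t)\le\lambda_1$. The independent summand $\kappa_1$ has this moment because $\sum_js_j/N<r_1$. The summand $Y_1+\xi_1(t_*)$ has it by Cauchy--Schwarz, \eqref{eq:expmom} and Lemma~\ref{lem:est}(ii).

For $\Re\alpha>0$, the function $F_N$ is given by \eqref{eq:mom} on the straight contours. We bend them. Let $\chi$ be the odd piecewise linear function with $\chi(0)=0$, $\chi=1$ on $[\frac12,2]$ and $\chi=0$ on $[3,\infty)$. For $0<|h|\le1$ and $A\ge0$, take
\[
w_j=\omega_j+\im y_j-A\,\chi(y_j/h),
\]
and suppose $\frac12<\Im\alpha/h<2$. The integrand has two kinds of singularities.
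\begin{itemize}
\item The poles depending on $\alpha$ satisfy either $\Im w_j=-\Im\alpha$ and $\Re w_j\le s_j/2-\Re\alpha$, or $\Im w_j=\Im\alpha$ and $\Re w_j\ge2TN+\Re\alpha-s_j/2$. At these heights the contour moves by $A$ to the right and to the left, respectively.
\item Every other singularity requires one of $2w_j$, $w_i-w_j$, $w_i+w_j$ to be real modulo $2\pi\im N$. Since $\chi$ is odd with bounded support, bending does not change such a quantity when it is real modulo $2\pi\im N$.
\end{itemize}
So for $\Re\alpha>0$ no singularity is met as $A$ increases from $0$, and the integral does not change. Fix $A$ large. The integral over the bent contours is holomorphic in $\alpha$ for $\frac12<\Im\alpha/h<2$ and $|\Re\alpha|<A/2$. By the identity theorem it equals $F_N$ on the part of this region where $F_N$ was shown to be holomorphic.

Now take $h=\Im\alpha$. Since $\chi(\cdot/h)$ is Lipschitz with constant $2/|h|$, the argument of each factor stays at distance at least $c|h|$ from its poles. Applying \eqref{eq:shift} a bounded number of times brings all arguments into the region where \eqref{eq:psi} applies. The normalized integrand is therefore at most $C|h|^{-p}\prod_je^{C|y_j|-cy_j^2}$ for a fixed integer $p$.

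Consequently, on a closed disc $|\alpha-\alpha_1|\le r$ inside $\Pi$ with $r\le1$, the functions $F_N$ converge at all nonreal points and satisfy $|F_N(\alpha)|\le C|\Im\alpha|^{-p}$. On the boundary circle, $|(\alpha-\alpha_1)^2-r^2|=2r|\Im\alpha|$. By the maximum principle, $((\alpha-\alpha_1)^2-r^2)^pF_N(\alpha)$ is uniformly bounded on the disc. By Vitali's theorem, $F_N$ converges uniformly near $\alpha_1$. The same argument applies at every real point of $\Pi$. So the limit is the analytic continuation of the one found in Step 1.

\emph{Step 3: conclusion.} Condition (a) of Lemma~\ref{lem:pp} holds. It implies that every moment of $\Xi^t([x,\infty))$ is bounded. If $\Xi^t([x,\infty))\ge K$, then $X_K(t)\ge x$. So \eqref{eq:tail} and uniform integrability give condition (b), even with the bound $C^\ell\ell!$.

By Proposition~\ref{prop:tight}, every subsequence has a further subsequence along which $(X_i)$ converges to ordered continuous curves $(\A_i)$. By \eqref{eq:tail}, $\A_i(t)\to-\infty$ as $i\to\infty$, and $\sum_j\Xi^{t_j}(\varphi_j)$ converges in law to $\sum_j\sum_i\varphi_j(\A_i(t_j))$.

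By Lemma~\ref{lem:pp} and its proof, $(\A_i)$ satisfies \eqref{eq:limit}, and \eqref{eq:limit} determines the laws of these sums. These laws determine the joint law of the point processes $\{\A_i(t_j)\}_i$, hence that of their ordered points, and hence the law of the continuous curves. This proves convergence, as well as the existence and uniqueness claimed in Section~\ref{sec:limit}.

Finally, $-D(\lambda_i,\lambda_{i+1})\in[g_i,g_i+\delta)$. The limit curves are continuous and the jumps of $\E W$ are bounded, so $-D(\lambda_i,\lambda_{i+1})/N$ converges to $\min_t(\A_i-\A_{i+1})$, jointly in $i$. By Lemma~\ref{lem:dec}, the $g_i/N$ converge to independent exponential variables of rates $\lim Nr_i$. This gives the law of the minimal gaps and the strict ordering.
\end{proof}

\textbf{Low temperature.\ } Here the moment formula degenerates to the one for $u=0$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
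Let $\Xi$ be the point process with points $(\lambda_i-i+\frac12-\Lambda')/N$. Take all $t_j=t_*$, any $s_j>0$, and fixed contours for the rescaled $\zeta_j$ placed in $(-\infty,0)$. They are allowed for large $N$, because $N\sigma\to\infty$ and $a_j\le1$. Since $\Phi_{t_*}(\zeta)=\sum_k2m_k\sinh(k\zeta)/k$, we have
\[
\Theta(\zeta)-2Ms/N\longrightarrow s\zeta^2+s^3/12 .
\]

Apply \eqref{eq:shift} once to $R_{ij}(\zeta_j-\zeta_i)$. In the upwards case, where $\tau=0$, also apply it once to $J_2(\tau-\zeta)$, $R_s(2\tau-2\zeta+s/2)$ and $R_{ij}(2\tau-\zeta_i-\zeta_j)$. The elementary factors split off in this way are bounded on the contours.

In every remaining factor, $\Psi$ is evaluated at points of real part at least $T/4$. There \eqref{eq:psi} gives $|\Psi'|\le C/T^2=o(N^2)$. So each remaining $R_{s,s'}$ tends to $1$ uniformly. Each remaining $R_s$ has logarithm $(s/N)\Psi(w_0)+o(1)(1+|y_j|)$, where $w_0$ is its argument at $\zeta=s=0$. With $Q=uv$, the signed sum of these values $\Psi(w_0)$ is
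\[
\sum_{k\ge1}\frac{u^k(\beta_{1,k}+Q^k\beta_{2,k})+v^k(\varepsilon_k\beta_{2,k}+Q^k\beta_{1,k})}{1-Q^{2k}}=\Lambda'-2M,
\]
where $\varepsilon_k=Q^{2k}$ in the upwards case and $\varepsilon_k=1$ in the up-down case.

By \eqref{eq:gauss} and dominated convergence, $\E\prod_j\int e^{s_jx}\Xi(\dx x)$ tends to
\begin{multline}\label{eq:zero}
\int\prod_j\frac{\dx\zeta_j}{2\pi\im\,s_j}\,e^{s_j\zeta_j^2+s_j^3/12}\prod_{i<j}c_{ij}(\zeta_j-\zeta_i)\\
\times\bigg[\prod_j\frac{\alpha-\zeta_j+s_j/2}{\alpha-\zeta_j-s_j/2}\cdot\frac{2\zeta_j}{2\zeta_j-s_j}\ \prod_{i<j}c_{ij}(\zeta_i+\zeta_j)\bigg],
\end{multline}
where $c_{ij}(w)=\frac{4w^2-(s_i-s_j)^2}{4w^2-(s_i+s_j)^2}$. The bracket is present only in the upwards case, and the fraction containing $\alpha$ is $1$ if $\alpha=\infty$. This is condition (a) of Lemma~\ref{lem:pp}.

For condition (b), take $s_j=1/\ell$ and $\Re\zeta_j=-3+2j/\ell$. Then
\[
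|c_{ij}(\zeta_j-\zeta_i)|\le\Big(1-\frac1{4(j-i)^2}\Big)^{-1},\qquad |c_{ij}(\zeta_i+\zeta_j)|\le\Big(1-\frac1{4\ell^2}\Big)^{-1},
\]
so the product of all rational factors is at most $C^\ell$. Each Gaussian integral, including its factor $1/s_j$, is at most $C\ell^{3/2}$. Thus \eqref{eq:zero} is at most $(C\ell^{3/2})^\ell$. Since $\Xi([x,\infty))^\ell\le e^{-x}\big(\int e^{y/\ell}\,\Xi(\dx y)\big)^\ell$, condition (b) follows.

Therefore $\E e^{-\Xi(\varphi)}$ converges for every test function $\varphi$, and the limit depends only on the geometry and on $\alpha$. Take $\varphi=0$ on $(-\infty,x]$ and $\varphi=A$ on $[x+\varepsilon,\infty)$. Then
\[
\PP(\max\Xi\le x)\le\E e^{-\Xi(\varphi)}\le\PP(\max\Xi\le x+\varepsilon)+e^{-A}.
\]
All of the above applies in particular to the Plancherel case with $u=0$. There the law of $\max\Xi$ converges to the continuous distribution $F_{\rm GUE}$ or $F_{\rm BR}(\cdot\,;\alpha)$. Comparing the two sequences and letting $A\to\infty$ and $\varepsilon\to0$ proves the theorem.
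\end{proof}

\end{document}
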